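# Subquadratic Sampling Bounds for Sparse Fourier Recovery from Staggered Prime-Rate ADCs

Claude

*Autonomous unpublished manuscript*

**Abstract—**The deterministic sparse Fourier transform (DSFT) analyzed by Iwen and Spencer reads a signal of bandwidth $N$ with $B$ non-zero frequencies through analog-to-digital converters (ADCs) whose rates come from consecutive primes. All of its ADCs start at the same instant, and its sample count is quadratic in $B$. We ask what happens when each ADC starts with its own known delay. Take one ADC for each prime rate up to $Q\le N$. For generic delays, including an explicit rational choice, $(1+o(1))B\ln N$ noiseless samples determine every $B$-sparse signal uniquely. For random delays, with high probability, $O(B^{4/3}\operatorname{polylog}N)$ samples allow $\ell_1$ minimization to recover all signals stably. Without delays, stable recovery from these ADCs requires $\Omega(B^2/\ln^3B)$ samples, whatever the decoder. These are measurement bounds, and we give no sublinear-time decoder.

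**Index Terms—**Sparse Fourier transforms, Aliasing, Multirate sampling, Larger sieve, Compressed sensing

## I. INTRODUCTION

A slow uniform sampler folds the spectrum of a wideband signal modulo its rate. If the spectrum is sparse, several folds can be enough to reconstruct it. DSFT [1], [2] does this for every $B$-sparse signal, using so many prime rates that each frequency is alone in its residue class for most of them. Let $B=\Theta(N^\alpha)$ for a fixed $\alpha\in(0,\frac12)$. The most economical deterministic variant in [1] then uses $O(B)$ ADCs and $\Theta(B^2\log N)$ samples. Later versions handle compressible signals [3]. Bailey, Iwen, and Spencer [4] optimized the coprime rates and showed that designs based on coherence remain quadratic.

These designs vary the rates, but every ADC takes its first sample at time zero. Is the quadratic cost due to the primes, or to this synchronization? A delay does not change which frequencies collide, so an analysis based on isolation gains nothing from it. In this paper, we show that delays nevertheless change the exponent. The table lists our results for consecutive prime rates and $B=\Theta(N^\alpha)$. Each row concerns all signals at once.

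| Delays | Guarantee | ADCs | Largest rate | Samples |
|---|---|---|---|---|
| None [1] | Exact recovery | $O(B)$ | $O(B\log N)$ | $\Theta(B^2\log N)$ |
| None (Thm. 12) | Stable, any decoder | $\Omega(B/\log^2N)$ | $\Omega(B/\log N)$ | $\Omega(B^2/\log^3N)$ |
| Random (Thm. 11) | Stable | $O(B^{2/3}\log^2N)$ | $O(B^{2/3}\log^3N)$ | $O(B^{4/3}\log^5N)$ |
| Generic (Thm. 10) | Uniqueness | $O(\sqrt B)$ | $O(\sqrt B\log N)$ | $(1+o(1))B\ln N$ |

In the last two rows every rate is far below $B$, so no frequency need ever be isolated. If rates may be repeated, uniqueness in this regime takes only $O(B)$ samples (Theorem 13).

Small sample counts are well known when the clocks are unrestricted. Prony's method uses $2B$ consecutive samples, but an integer-rate clock must then have rate at least $N$. Random sampling is stable with $O(B\operatorname{polylog}N)$ points [5], [6], each timed independently. Multicoset sampling [7] uses delays at a common rate $q$. Once $N>2Bq$ it needs $2B$ ADCs, because all frequencies may be multiples of $q$.

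Asynchronous multirate sampling was proposed in [8], with unknown delays and with simulations on typical signals. The results of [9], [10] on random blocks and on Fourier sampling with little randomness concern one fixed signal. The derandomized restricted isometries of [11] serve all signals, but use more than $B$ random bits. We know of no earlier guarantee for all $B$-sparse signals in which both the number of ADCs and all of their integer rates are polynomially smaller than $B$.

Our uniqueness proof combines the standard device of leading monomials with Gallagher's larger sieve [12]. Our stability proof uses Maurey's empirical method [13] on dyadic level sets, in the spirit of [5], [6]. It gains from a birthday effect: a short random list of frequencies already contains many colliding pairs. Lund and Potukuchi [14] used this effect to pass the Johnson bound for list recovery, and theirs is the closest earlier argument.

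## II. PRELIMINARIES

We write $e(t)=e^{2\pi\mathrm it}$ and assume that $N\ge3$ and $2\le B\le N$. A *signal* is a function
$$f(2\pi t)=\sum_{n=0}^{N-1}c_n\,e(nt),$$
which we identify with $c\in\mathbb C^N$. A band centered at zero reduces to this case after each sample is multiplied by a known phase. The signal is *$B$-sparse* if at most $B$ coefficients are non-zero. We let $\sigma_B(c)$ be the $\ell_1$ distance from $c$ to the $B$-sparse vectors.

A *bank* consists of positive integer rates $q_1,\dots,q_K$ and delays $t_1,\dots,t_K\in[0,1)$, all known to the decoder. Its $j$-th ADC records
$$f\big(2\pi(t_j+a/q_j)\big),\qquad 0\le a<q_j .$$
The bank takes $M=\sum_jq_j$ samples. It is *synchronous* if every $t_j$ is zero. The *prime bank of height $Q$* has as its rates the primes up to $Q$, in increasing order. Apart from its smallest primes, the synchronous prime bank is the one used in [1, Sec. VI] when super-linear reconstruction time is allowed.

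Let $\mathcal Ac$ be the vector of all samples. We measure sample vectors by
$$\|y\|^2=\frac1K\sum_{j=1}^K\frac1{q_j}\sum_{a=0}^{q_j-1}|y_{j,a}|^2 .$$
A decoder is *$(B,\Lambda)$-stable* if, for every $c$, every $\eta\ge0$, and every $y$ with $\|y-\mathcal Ac\|\le\eta$, it maps $(y,\eta)$ to a vector $c^\#$ satisfying
$$\|c-c^\#\|_2\le\Lambda\left(\frac{\sigma_B(c)}{\sqrt B}+\eta\right).$$

A real number $d\in(0,K]$ is a *collision bound* if each integer in $[1,N-1]$ is divisible by $q_j$ for at most $d$ indices $j$. For pairwise coprime rates that are all at least $q\ge2$, one can take $d=\min(K,\log_qN)$.

The folded spectrum seen by ADC $j$ at delay $t$ is
$$(A_{j,t}c)_b=\sum_{n\equiv b\ (\mathrm{mod}\ q_j)}c_n\,e(nt),\qquad 0\le b<q_j .$$
Its energy is
$$E_j(t)=\|A_{j,t}c\|_2^2=\sum_{n\equiv n'\ (\mathrm{mod}\ q_j)}c_n\overline{c_{n'}}\,e\big((n-n')t\big).$$
Parseval's identity and this expansion give our first fact.

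**Fact 1.** *We have $\|\mathcal Ac\|^2=K^{-1}\sum_jE_j(t_j)$ and $\int_0^1E_j(t)\,dt=\|c\|_2^2$. For any delays and any collision bound $d$,*
$$\Big|\,\|\mathcal Ac\|^2-\|c\|_2^2\,\Big|\le\frac dK\|c\|_1^2 .\tag{1}$$

Put $w_j=e(q_jt_j)$. ADC $j$ evaluates the polynomial $\sum_nc_nx^n$ at the roots of $x^{q_j}-w_j$. We call a non-zero polynomial of degree less than $N$ a *ghost* if it is divisible by $x^{q_j}-w_j$ for every $j$.

**Fact 2.** *Distinct $B$-sparse signals always have distinct samples if and only if every ghost has more than $2B$ terms.*

In this case we say that the bank *determines* all $B$-sparse signals.

For a first indication that delays matter, let $\Pi=\prod_jq_j$ and suppose that $N>K\Pi$. A synchronous bank has the two-term ghost $x^\Pi-1$. With delays, the corresponding ghost is
$$\prod_{j=1}^K\big(x^\Pi-e(\Pi t_j)\big),\tag{2}$$
which can have $K+1$ terms. Here each ADC imposes only one condition, because all the exponents lie in one residue class. When $N$ is smaller, the exponents must occupy many classes for most rates. We will see that each occupied class then supplies a condition.

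We call the delays *generic* if no $w_j$ is a root of a non-zero polynomial of degree less than $N$ over $\mathbb Q(w_1,\dots,w_{j-1})$. These fields are countable, so almost all delays are generic. For an explicit choice, take $t_j=1/r_j$, where the $r_j$ are distinct primes exceeding $N$ and all the rates. Then $w_j$ is a primitive $r_j$-th root of unity. Its degree over the preceding cyclotomic field is $r_j-1\ge N$.

Section III contains the lemmas from which Section IV derives the measurement bounds. Section V gives lower bounds, and Section VI treats repeated rates.

## III. REQUIRED LEMMAS

The letter $p$ denotes a prime. Implied constants are absolute unless fixed parameters $\alpha$ or $\varepsilon$ are present. We first quote the estimates we need from [1, Lemmas 3 and 6] and from Mertens' theorem [15].

**Lemma 3.** *For $Q\ge3$, the quantities $\pi(Q)$, $\sum_{p\le Q}\ln p$, and $\sum_{p\le Q}p$ equal*
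$$\frac Q{\ln Q},\qquad Q,\qquad\text{and}\qquad\frac{Q^2}{2\ln Q},$$
*respectively, up to factors $1+O(1/\ln Q)$. For fixed $\varepsilon\in(0,1)$, the sum of $1/p$ over $Q^{1-\varepsilon}<p\le Q$ tends to $-\ln(1-\varepsilon)$ as $Q\to\infty$.*

For a set $D$ of integers, let $\nu_j(D)$ be the number of classes modulo $q_j$ that meet $D$. The next lemma is a weighted form of the larger sieve [12].

**Lemma 4.** *Let $D\subseteq\{0,\dots,N-1\}$ and $J\subseteq\{1,\dots,K\}$ be non-empty. Suppose that weights $\beta_j>0$ satisfy $\sum_{j\in J,\ q_j\mid h}\beta_j\le U$ for all $1\le h<N$. Then*
$$\sum_{j\in J}\nu_j(D)\ge\frac{\big(\sum_{j\in J}\sqrt{\beta_j}\big)^2}{U+|D|^{-1}\sum_{j\in J}\beta_j}.$$

*Proof:* At least $|D|^2/\nu_j(D)$ ordered pairs from $D$ are congruent modulo $q_j$. Summing with weights and separating the diagonal pairs gives
$$|D|^2\sum_{j\in J}\frac{\beta_j}{\nu_j(D)}\le|D|\sum_{j\in J}\beta_j+|D|^2U .$$
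By the Cauchy–Schwarz inequality, $\big(\sum\sqrt{\beta_j}\big)^2\le\big(\sum\nu_j(D)\big)\big(\sum\beta_j/\nu_j(D)\big)$. ∎

For a finite-dimensional space $W\subseteq\mathbb C[x]$, let $D(W)$ be the set of degrees of its non-zero elements. Row reduction shows that $|D(W)|=\dim W$. It also shows that if $W$ has a basis in $\mathbb F[x]$ for a subfield $\mathbb F\subseteq\mathbb C$, then each degree in $D(W)$ is attained in $W\cap\mathbb F[x]$.

**Lemma 5.** *Let $W$ be a non-zero space of polynomials of degree less than $N$ with a basis in $\mathbb F[x]$. Suppose that $D(W)$ meets $\nu$ classes modulo $q$, and that $w$ is not a root of any non-zero polynomial of degree less than $N$ over $\mathbb F$. Then*
$$W'=\{P\in W:\ (x^q-w)\mid P\}$$
*has a basis in $\mathbb F(w)[x]$, and $\dim W'\le\dim W-\nu$.*

*Proof:* The space $W'$ is the kernel of reduction modulo $x^q-w$. In the given basis, this map has a matrix over $\mathbb F(w)$. This proves the first claim.

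Choose $P_1,\dots,P_\nu\in W\cap\mathbb F[x]$ whose degrees $n_1,\dots,n_\nu$ have distinct residues $b_1,\dots,b_\nu\in\{0,\dots,q-1\}$. Write
$$P_i(x)=\sum_{b=0}^{q-1}x^bP_{i,b}(x^q),\qquad \Delta(z)=\det\big(P_{i,b_k}(z)\big)_{i,k=1}^{\nu}\in\mathbb F[z].$$
Consider the matrix with entries $x^{b_k}P_{i,b_k}(x^q)$. In row $i$, the diagonal entry has degree $n_i$ and every other entry has smaller degree. Its determinant $x^{b_1+\dots+b_\nu}\Delta(x^q)$ therefore has degree $\sum_in_i$, so $\Delta\ne0$.

Moreover, $\deg\Delta\le\nu(N-1)/q<N$. Hence $\Delta(w)\ne0$. The remainders $\sum_bx^bP_{i,b}(w)$ of the $P_i$ are thus linearly independent, and the reduction map has rank at least $\nu$. ∎

**Lemma 6.** *Suppose that a bank with generic delays has a ghost with $s$ terms. Then there are non-empty sets $\{0,\dots,N-1\}\supseteq D_0\supseteq\dots\supseteq D_K$ with $|D_0|=s$ and*
$$|D_k|>\sum_{k<j\le l}\nu_j(D_l)\qquad(0\le k<l\le K).\tag{3}$$
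*In particular, $|D_k|>K-k$ for every $k$.*

*Proof:* Let $W_0$ be the span of the $s$ monomials occurring in the ghost. Let $W_j$ consist of the members of $W_{j-1}$ divisible by $x^{q_j}-w_j$, and put $D_j=D(W_j)$. The spaces are nested and all contain the ghost, so the sets are nested and non-empty.

Applying Lemma 5 successively with $\mathbb F=\mathbb Q(w_1,\dots,w_{j-1})$ gives
$$|D_{j-1}|-|D_j|\ge\nu_j(D_{j-1})\ge\nu_j(D_l)\qquad(j\le l).$$
Summing over $k<j\le l$ and using $|D_l|\ge1$ proves (3). ∎

We now turn to stability. A union bound over all supports is too costly, since there will be far fewer than $B$ random delays. We use instead a small family of tests that predict whether $E_j(t)$ is large.

Let $K\ge2$, let $d$ be a collision bound, and set
$$G=\frac{10d}K,\qquad \ell=\lceil\log_2K\rceil,\qquad R=2\ell+1 .$$
For a level $\lambda\in(0,G]$, put $L=L(\lambda)=\lceil1728\sqrt G/\lambda\rceil$. An *atom* is a pair $(n,u)$ with $0\le n<N$ and $u\in\{\pm1,\pm\mathrm i\}$. Two lists of atoms $(n_i,u_i)_{i\le L}$ and $(n'_k,u'_k)_{k\le L}$ define
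$$\widetilde E(j,t)=\frac1{L^2}\operatorname{Re}\sum_{i,k:\ q_j\mid n_i-n'_k}u_i\overline{u'_k}\,e\big((n_i-n'_k)t\big)$$
and
$$\widetilde\Gamma(j)=\frac1{L^2}\,\#\{(i,k):\ q_j\mid n_i-n'_k\}.$$
The two lists *vote for* $(j,t)$ if
$$T=\frac{\widetilde E(j,t)}\lambda-\frac{\widetilde\Gamma(j)}G\ge1 .$$
The second term penalizes rates with so many collisions that $\widetilde E$ is unreliable. A *$\lambda$-test* is the $\{0,1\}$-valued function $\phi(j,t)$ given by the majority vote of $R$ pairs of lists. There are at most $(4N)^{2LR}$ such tests. This family depends on neither the signal nor the delays.

For a signal $c$, put $\mu_n=|\operatorname{Re}c_n|+|\operatorname{Im}c_n|$ and $\Gamma_j=\|A_{j,0}\mu\|_2^2$.

**Lemma 7.** *If $\sum_n\mu_n=1$, then there is a random $\lambda$-test $\phi$ with the following properties for every $j$ and $t$.*

1. *If $E_j(t)\ge4\lambda$ and $\Gamma_j\le G$, then $\Pr[\phi(j,t)=0]\le1/K$.*
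2. *If $E_j(t)\le\lambda/2$, then $\Pr[\phi(j,t)=1]\le1/K$.*

*Proof:* Draw all atoms independently. Give $(n,\pm1)$ probability $\max(\pm\operatorname{Re}c_n,0)$, and give $(n,\pm\mathrm i)$ probability $\max(\pm\operatorname{Im}c_n,0)$. Then $n$ has distribution $\mu$, and $\mathbb E[u\delta_n]=c$, where $\delta_n$ is the $n$-th coordinate vector.

Fix $j$ and $t$, and abbreviate $A=A_{j,t}$, $E=E_j(t)$, and $\Gamma=\Gamma_j$. Let $\rho_b$ be the $\mu$-mass of the class $b$ modulo $q_j$, so that $\Gamma=\sum_b\rho_b^2$. The statistic $\widetilde E$ is the real part of the average of the $L^2$ variables
$$Z_{ik}=\big\langle A(u_i\delta_{n_i}),\,A(u'_k\delta_{n'_k})\big\rangle .$$
We have $\mathbb EZ_{ik}=E$ and $\mathbb E|Z_{ik}|^2=\Gamma$. The variables $Z_{ik}$ and $Z_{i'k'}$ are independent if $i\ne i'$ and $k\ne k'$. If exactly one of $i=i'$ and $k=k'$ holds, their covariance is
$$\sum_b\rho_b\,|(Ac)_b|^2-E^2\le\sqrt\Gamma\,E .$$
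The same calculation applies to $\widetilde\Gamma$, whose mean is $\Gamma$, after all phases are replaced by $1$. Therefore
$$\operatorname{Var}\widetilde E\le\frac\Gamma{L^2}+\frac{2\sqrt\Gamma E}L,\qquad \operatorname{Var}\widetilde\Gamma\le\frac\Gamma{L^2}+\frac{2\Gamma^{3/2}}L .$$

Put $x=E/\lambda$, $g=\Gamma/G$, $v=1+x+g$, and $\theta=\sqrt G/(L\lambda)\le1/1728$. Since $\lambda\le G$, we also have $1/(L\sqrt G)\le\theta$. It follows that
$$\operatorname{Var}(\widetilde E/\lambda)\le\theta^2g+2\theta\sqrt g\,x\le3\theta v^2,\qquad
\operatorname{Var}(\widetilde\Gamma/G)\le\theta^2g+2\theta g^{3/2}\le3\theta v^2 .$$
Thus $T$ has mean $x-g$ and variance at most $12\theta v^2\le v^2/144$.

In the first case, $x\ge4$ and $g\le1$, so $x-g-1\ge v/3$. In the second case, $x\le1/2$, so $1-(x-g)\ge v/3$. In either case, Chebyshev's inequality shows that one vote is wrong with probability at most $1/16$. The majority is wrong with probability at most $2^R16^{-R/2}=2^{-R}\le1/K$. ∎

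The next lemma is our replacement for (1). It trades the factor $d/K$ for $\sqrt d/K^{3/2}$, up to logarithms.

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Let $K\ge2$, let $d$ be a collision bound, and draw the delays independently and uniformly from $[0,1)$. With probability at least $1-1/N$, every $c\in\mathbb C^N$ satisfies*
$$\|\mathcal Ac\|^2\ge\frac{\|c\|_2^2}{128}-C_0\frac{\sqrt d\,\ln N\,\ln^2K}{K^{3/2}}\,\|c\|_1^2 .\tag{4}$$

*Proof:* For $0\le i\le\ell$, put $\lambda_i=2^{-i}G$ and $H_i=3L(\lambda_i)R\ln(4N)$. For a fixed test $\phi$, the sum $X=\sum_j\phi(j,t_j)$ has independent $\{0,1\}$-valued terms. Hence $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$, and $\Pr[X<\frac12\mathbb EX-H_i]\le e^{-H_i}$. A union bound shows that
$$\sum_j\phi(j,t_j)\ge\frac12\sum_j\int_0^1\phi(j,t)\,dt-H_i\tag{5}$$
for every $i$ and every $\lambda_i$-test, except with probability at most $(\ell+1)(4N)^{-R}\le1/N$. Fix delays for which all of these inequalities hold.

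Let $c\ne0$, and scale it so that $\sum_n\mu_n=1$. Then $1/\sqrt2\le\|c\|_1\le1$. If $\|c\|_2^2\ge2d/K$, then (1) gives $\|\mathcal Ac\|^2\ge\|c\|_2^2/2$, and we are done. Otherwise, (1) applied to $\mu$ with zero delays gives
$$\frac1K\sum_j\Gamma_j\le\|\mu\|_2^2+\frac dK\le2\|c\|_2^2+\frac dK<\frac G2 .$$
So the set $J=\{j:\Gamma_j\le G\}$ has at least $K/2$ elements. For $j\in J$, the triangle inequality gives $E_j(t)\le\Gamma_j\le G$ for all $t$.

Since (5) holds for every test, we may average it over the random test of Lemma 7. This yields
$$\#\{j:E_j(t_j)>\lambda_i/2\}\ge\frac12\sum_{j\in J}\operatorname{meas}\{t:E_j(t)\ge4\lambda_i\}-H_i-2 .\tag{6}$$
The levels are dyadic, so
$$\sum_i\lambda_i\mathbf 1[z>\lambda_i/2]\le4z\quad(z\ge0),\qquad
\sum_i\lambda_i\mathbf 1[z\ge4\lambda_i]\ge\frac z8-\frac{\lambda_\ell}2\quad(0\le z\le G).$$
Multiply (6) by $\lambda_i$ and sum over $i$. By Fact 1 and the bound $K\lambda_\ell\le G$,
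$$4K\|\mathcal Ac\|^2\ge\frac K{32}\|c\|_2^2-\frac G4-\sum_{i=0}^{\ell}\lambda_i(H_i+2).$$
Because $G\le10$, we have $G=O(\sqrt G)$ and $\lambda_iL(\lambda_i)\le1728\sqrt G+G=O(\sqrt G)$. The subtracted terms therefore total $O(\sqrt{d/K}\,\ln N\ln^2K)$. Dividing by $4K$ and using $\|c\|_1^2\ge1/2$ proves (4). ∎

## IV. MEASUREMENT BOUNDS

We begin with uniqueness for arbitrary rates. Suppose that a bank with $K\ge2$, generic delays, and collision bound $d$ has a ghost with $s$ terms. Put $m=\lfloor K/2\rfloor$. Lemma 6 gives $|D_m|>m$. By (3) and Lemma 4 with $\beta_j=1$ and $U=d$,
$$s>\sum_{j\le m}\nu_j(D_m)\ge\frac{m^2}{d+1}.$$
Fact 2 now gives our first theorem.

**Theorem 9.** *A bank of $K\ge2$ ADCs with generic delays and collision bound $d$ determines all $B$-sparse signals whenever*
$$B\le\frac{\lfloor K/2\rfloor^2}{2(d+1)}.$$

For the same rates, the isolation argument behind DSFT reaches $B$ of order $K/d$.

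For consecutive primes we can compute the leading constant. Consider the prime bank of height $Q\le N$ with generic delays, where $Q$ is sufficiently large. Suppose again that it has a ghost with $s$ terms. We use Lemma 4 with $\beta_j=\ln q_j$ and $U=\ln N$.

Put $m=\lceil K^{2/3}\rceil$. By Lemma 3, the last $2m$ rates exceed $Q/2\ge\sqrt Q$. Since $|D_{K-m}|>m$, applying (3) and Lemma 4 to the indices $K-2m<j\le K-m$ gives
$$|D_{K-2m}|>\frac{m^2\cdot\frac12\ln Q}{\ln N+\ln Q}\ge\frac{m^2\ln Q}{4\ln N}.$$
For the indices $j\le K-2m$, it follows that
$$\frac1{|D_{K-2m}|}\sum_{j\le K-2m}\ln q_j\le\frac{4K\ln N}{m^2}\le4K^{-1/3}\ln N .$$
Lemma 3 also gives
$$\sum_{j\le K-2m}\sqrt{\ln q_j}\ge\frac{\sum_{p\le Q}\ln p-2m\ln Q}{\sqrt{\ln Q}}=\frac Q{\sqrt{\ln Q}}\left(1+O\left(\frac1{\ln Q}\right)\right).$$
A second application of (3) and Lemma 4, now with $k=0$ and $l=K-2m$, shows that
$$s>\frac{Q^2}{\ln Q\,\ln N}\left(1-O\left(\frac1{\ln Q}\right)\right)=\frac{2M}{\ln N}\left(1-O\left(\frac1{\ln Q}\right)\right).$$
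We apply Fact 2 and enlarge the implied constant so that the conclusion is vacuous for small $Q$.

**Theorem 10.** *There is an absolute constant $C_1$ such that, for $3\le Q\le N$, the prime bank of height $Q$ with generic delays determines all $B$-sparse signals whenever*
$$B\le\left(1-\frac{C_1}{\ln Q}\right)\frac M{\ln N}.$$

As $N\to\infty$, the least admissible $Q$ gives $M=(1+o(1))B\ln N$. For $B=\Theta(N^\alpha)$, this bank has $(2+o(1))\sqrt{B/\alpha}$ ADCs. Theorems 9 and 10 assert uniqueness only. They supply neither a condition number nor an efficient decoder.

We next consider stable recovery from the prime bank of height $Q\ge3$ with random delays. Suppose that $K=\pi(Q)$ satisfies
$$K\ge C_2\,B^{2/3}\ln N\,\ln K\tag{7}$$
for a sufficiently large absolute constant $C_2$. The largest $\lceil K/2\rceil$ rates exceed $K/2\ge\sqrt K$. They therefore form a bank with collision bound $d=2\ln N/\ln K$, which is at most $K/2$ by (7).

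We apply Lemma 8 to this sub-bank. Its squared norm is at most twice that of the full bank. With probability at least $1-1/N$, every $h\in\mathbb C^N$ thus satisfies
$$\|\mathcal Ah\|^2\ge\frac{\|h\|_2^2}{256}-O\left(\Big(\frac{\ln N\ln K}K\Big)^{3/2}\right)\|h\|_1^2\ge\frac1{256}\left(\|h\|_2^2-\frac{\|h\|_1^2}{16B}\right).$$
Consequently,
$$\|h\|_2\le16\|\mathcal Ah\|+\frac{\|h\|_1}{4\sqrt B}.\tag{8}$$

The usual null space argument converts (8) into a recovery guarantee. Given $\|y-\mathcal Ac\|\le\eta$, let
$$c^\#\in\operatorname{argmin}\{\|z\|_1:\ \|y-\mathcal Az\|\le\eta\},\tag{9}$$
and put $h=c^\#-c$. Then $\|\mathcal Ah\|\le2\eta$. Let $S$ index the $B$ largest coefficients of $c$ in absolute value. From $\|c^\#\|_1\le\|c\|_1$ we obtain $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_B(c)$, and so
$$\|h\|_1\le2\sqrt B\,\|h\|_2+2\sigma_B(c).$$
Substituting this into (8) and rearranging proves the following.

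**Theorem 11.** *Let $Q\ge3$, and suppose that $K=\pi(Q)$ satisfies (7). Give the prime bank of height $Q$ independent uniform delays. With probability at least $1-1/N$, the solution of (9) satisfies*
$$\|c-c^\#\|_2\le\frac{\sigma_B(c)}{\sqrt B}+64\,\eta$$
*simultaneously for all $c\in\mathbb C^N$, all $\eta\ge0$, and all $y$ with $\|y-\mathcal Ac\|\le\eta$.*

The least admissible $K$ is $O(B^{2/3}\ln N\ln(B\ln N))$. Taking $Q$ to be the $K$-th prime gives $Q=O(K\ln K)$ and
$$M=O\big(B^{4/3}\ln^2N\,\ln^3(B\ln N)\big).$$
The delays are drawn once. A successful draw can be fixed in hardware, after which no input signal causes a failure.

## V. SAMPLING: LOWER BOUNDS

Theorem 11 fails without delays, because a synchronous bank takes no sample just after time zero. Suppose that all its rates are at most an integer $Q$. Put $r=\lfloor B/(2Q)\rfloor$, and consider
$$f(2\pi t)=\left(\frac1{2Q}\sum_{n=0}^{2Q-1}e\Big(n\Big(t-\frac1{2Q}\Big)\Big)\right)^{r}.$$
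Its frequencies lie in $\{0,\dots,B-1\}$. It equals $1$ at $t=1/(2Q)$, so its coefficients satisfy $\|c\|_2\ge B^{-1/2}$.

Every fraction with denominator at most $Q$ is at distance at least $1/(2Q)$ from $1/(2Q)$ modulo $1$. At such a point the geometric sum has modulus at most $Q$. Every sample therefore has modulus at most $2^{-r}$.

With $\eta=2^{-r}$, the data $y=0$ are consistent with both $c$ and $-c$. A $(B,\Lambda)$-stable decoder must return a vector within $\Lambda\eta$ of each. This forces $B^{-1/2}\le\Lambda2^{-r}$, which gives the next theorem.

**Theorem 12.** *If a synchronous bank with largest rate $Q$ admits a $(B,\Lambda)$-stable decoder, where $\Lambda\ge1$, then*
$$Q>\frac B{2\log_2(2\Lambda\sqrt B)}.$$
*In particular, for fixed $\Lambda$, a synchronous prime bank needs $\Omega(B^2/\ln^3B)$ samples.*

The second assertion follows from Lemma 3. This theorem concerns stability. We do not know whether the uniqueness bound of Theorem 10 holds with zero delays.

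The leading constant in Theorem 10 cannot be increased in a statement valid for all $N\ge Q$. To see this, take the prime bank and let $N=K\Pi+1$. For any delays, (2) is a ghost with at most $K+1$ terms. Uniqueness thus fails at
$$B=\left\lceil\frac{K+1}2\right\rceil=(1+o(1))\frac Q{2\ln Q}=(1+o(1))\frac M{\ln N}.$$
This example has exponentially large bandwidth. For general $N\ge2B$, counting dimensions shows that every bank needs $M\ge2B$. Theorem 10 is within a factor $O(\ln N)$ of this bound.

## VI. SAMPLING: REMOVING THE LOGARITHM

When $B$ is at least a fixed power of $N$, repeating the smaller rates removes the factor $\ln N$. Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,\frac12]$, let $B\ge N^\alpha$, and let $N$ be large. Put
$$\kappa=-\ln(1-\varepsilon),\qquad Q=\frac5\kappa\sqrt{\frac B\alpha}\le N .$$
For each prime $p\in(Q^{1-\varepsilon},Q]$, take $T_p=\lceil Q/p\rceil^2$ ADCs of rate $p$. Let $l$ be their total number. Follow them with the prime bank of height $Q$, and give the combined bank generic delays.

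Since $T_p\le4Q^2/p^2$, Lemma 3 shows that this bank takes $O(Q^2)$ samples. It has $O(Q^{1+\varepsilon})$ ADCs.

Suppose that it has a ghost with $s$ terms. Lemma 6 gives $|D_l|>\pi(Q)$. For $j\le l$ with $q_j=p$, use the weight $\beta_j=(\ln p)/T_p$. Then $U=\ln N$ is admissible in Lemma 4, and
$$\frac1{|D_l|}\sum_{j\le l}\beta_j\le\ln Q\le\ln N .$$
Furthermore,
$$\sum_{j\le l}\sqrt{\beta_j}=\sum_{Q^{1-\varepsilon}<p\le Q}\sqrt{T_p\ln p}\ge(\kappa+o(1))\,Q\sqrt{\tfrac12\ln Q}.$$
Since $\ln Q\ge\frac\alpha2\ln N$, inequality (3) and Lemma 4 yield
$$s>(1+o(1))\frac{\kappa^2Q^2\ln Q}{4\ln N}\ge\Big(\frac{25}8+o(1)\Big)B>2B .$$
By Fact 2, we have proved our last theorem.

**Theorem 13.** *Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,\frac12]$. For all sufficiently large $N$ and all $B$ with $N^\alpha\le B\le N$, there is an explicit bank that determines all $B$-sparse signals from $O(B)$ samples. It has $O(B^{(1+\varepsilon)/2})$ ADCs, each with prime rate $O(\sqrt B)$.*

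The sample count is optimal up to a constant. By the dimension count of Section V, any bank with rates $O(\sqrt B)$ also needs $\Omega(\sqrt B)$ ADCs.

## VII. CONCLUSION

For stable recovery from the consecutive prime rates up to $Q$, the quadratic sample count is caused by synchronization. A synchronous bank needs $\Omega(B^2/\ln^3B)$ samples, while one random choice of known delays, with high probability, serves all signals with $O(B^{4/3}\operatorname{polylog}N)$ samples. For uniqueness from noiseless data, explicit delays bring the count down to $(1+o(1))B\ln N$. With repeated rates and $B\ge N^\alpha$, the count is $O(B)$.

Two questions remain open. We do not know whether the exponent $4/3$ can be lowered to $1$ while keeping stability for all signals. Also, the convex program (9) has $N$ unknowns, and we do not know whether these samples can be decoded in sublinear time.
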